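# Nonparametric identifiability of class proportions when the positive class is only partly known

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from positive and unlabeled data requires the proportion of positives in the unlabeled population. When the positive distribution is known, the max-canonical form of Jain, White, Trosset and Radivojac makes this proportion identifiable without excluding any mixture. We study the case in which the positive distribution is only known to belong to a closed convex family, as happens under selection bias and label shift. On an arbitrary measurable space, we give necessary and sufficient conditions for the max-canonical theorem to remain true. When the bias is bounded, we determine the qualifying families explicitly. They are exactly those in which an example is generated in finitely many steps, each either fully known or fully unknown. For every other bounded family, no assumption on the negatives identifies the class prior while retaining all mixtures. We also give a recursion for the prior and determine, without any bound on the bias, when the components are identifiable as well. For finite-dimensional families, we prove a stability theorem with the sharp threshold $\sqrt2$.

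## 1. Introduction

Many classification problems provide confirmed examples of one class and none of the other. The remaining data are unlabeled, and the share of positives among them must be inferred before posterior probabilities can be calibrated.

The confirmed positives are seldom representative. A disease registry, for instance, may describe each subtype of an illness faithfully while overrepresenting the severe subtypes. It may instead have the right age distribution and the right outcomes given age and treatment, but reflect the treatment policy of one hospital. In either case the registry confines the distribution of undiagnosed patients to a family. For which such families can prevalence still be identified?

More formally, let the unlabeled data follow
$$\mu=\alpha\mu_1+(1-\alpha)\mu_0,\qquad \alpha\in(0,1),\quad \mu_1\in\mathcal P_1, \tag{1}$$
where the family $\mathcal P_1$ is known and $\alpha,\mu_1,\mu_0$ are not. The main theorem of Jain et al. (2016), which builds on Blanchard et al. (2010), treats a family with one member. It makes three assertions. Requiring $\mu_0$ to contain no portion of $\mu_1$ gives identifiability and loses no mixtures. The valid proportions form an interval $(0,\alpha^*]$. The error of $\alpha^*$ is $1-\alpha$ times the maximal proportion of $\mu_1$ in $\mu_0$.

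We first extend these assertions to families. We then derive a recursion for $\alpha^*$ and prove that, under bounded bias, the extension cannot be taken further. Finally, we consider approximate identifiability, discuss related work and give examples.

## 2. Identifiability and the max-canonical form for a family of positives

Let $\lambda$ be a probability measure on $(\mathcal X,\mathcal A)$, such as the distribution of the labeled positives, and let $E$ denote expectation under $\lambda$. Throughout, $\mathcal P_1$ is a convex set of probability measures that contains $\lambda$ and is closed in total variation. Its members are absolutely continuous with respect to $\lambda$, and we identify such measures with their densities. Relations between functions, sets and sub-$\sigma$-algebras hold modulo $\lambda$-null sets. The measures $\mu$ and $\mu_0$ need not have densities.

Let $\mathcal P_0^{\rm all}$ consist of all probability measures outside $\mathcal P_1$. For $\mathcal P_0\subseteq\mathcal P_0^{\rm all}$, let $\mathcal F(\mathcal P_0,\mathcal P_1)$ be the set of mixtures (1) with $\mu_0\in\mathcal P_0$. Define
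$$\mathcal Q_0=\mathcal P_0^{\rm all}\setminus\mathcal F(\mathcal P_0^{\rm all},\mathcal P_1),\qquad \alpha^*(\nu)=\sup\{t\ge0: t\mu_1\le\nu\text{ for some }\mu_1\in\mathcal P_1\},$$
where $\nu$ is any finite measure. We call $\nu$ *irreducible* if $\alpha^*(\nu)=0$.

**Definition 1 (Identifiability).** $\mathcal F(\mathcal P_0,\mathcal P_1)$ is *identifiable* if each of its mixtures determines $(\alpha,\mu_1,\mu_0)\in(0,1)\times\mathcal P_1\times\mathcal P_0$, and *identifiable in $\alpha$* if each determines $\alpha$. The class $\mathcal P_0$ is *lossless* if $\mathcal F(\mathcal P_0,\mathcal P_1)=\mathcal F(\mathcal P_0^{\rm all},\mathcal P_1)$.

**Definition 2 (Staged family).** $\mathcal P_1$ is *staged* if there are $\sigma$-algebras $\{\emptyset,\mathcal X\}=\mathcal G_0\subseteq\dots\subseteq\mathcal G_L=\mathcal A$ and a set $J\subseteq\{1,\dots,L\}$ such that
$$\mathcal P_1=\{Z\ge0:\ EZ=1,\ E[Z|\mathcal G_j]=E[Z|\mathcal G_{j-1}]\text{ for all }j\in J\}.$$
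The steps in $J$ are *known* and the others are *free*.

At a known step, the new information has the same conditional law as under $\lambda$. At a free step, that law may be reweighted arbitrarily, depending on the whole past.

**Theorem 3.** *The following hold.*

1. *$\mathcal Q_0$ is lossless. For $\mu\in\mathcal F(\mathcal P_0^{\rm all},\mathcal P_1)\setminus\mathcal P_1$, the proportions possible in (1) with $\mu_0\in\mathcal P_0^{\rm all}$ form the interval $(0,\alpha^*(\mu)]\subset(0,1)$. The endpoint is attained with $\mu_0\in\mathcal Q_0$.*

2. *The conditions below are equivalent. When they hold, we call $\mathcal P_1$ **canonical**.*
   - *(a) For some lossless $\mathcal P_0$, $\mathcal F(\mathcal P_0,\mathcal P_1)$ is identifiable in $\alpha$.*
   - *(b) $\mathcal F(\mathcal Q_0,\mathcal P_1)$ is identifiable in $\alpha$.*
   - *(c) Every representation (1), with $\mu_0$ any probability measure, satisfies $\alpha^*(\mu)-\alpha=(1-\alpha)\alpha^*(\mu_0)$.*
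   - *(d) For every probability measure $\mu$, $\alpha^*(\mu)=\inf_y\int y\,d\mu$. Here $y$ ranges over the bounded nonnegative measurable functions with $\int y\,d\mu_1=1$ for all $\mu_1\in\mathcal P_1$.*

3. *Every staged family is canonical. If all densities in $\mathcal P_1$ are at most $\Gamma<\infty$, then $\mathcal P_1$ is canonical if and only if it is staged, and at most $2\lfloor\Gamma\rfloor-1$ steps are needed.*

4. *$\mathcal F(\mathcal P_0,\mathcal P_1)$ is identifiable for some lossless $\mathcal P_0$ if and only if $\mathcal P_1$ is the set of all $\mathcal G$-measurable densities for some $\sigma$-algebra $\mathcal G\subseteq\mathcal A$. One may then take $\mathcal P_0=\mathcal Q_0$.*

The theorem of Jain et al. (2016) is the case $\mathcal P_1=\{\lambda\}$, which has a single known step. For that family the two notions of identifiability coincide. Statements 3 and 4 show how they separate in general.

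The main result is the converse in Statement 3. Its bound says that labeling underrepresents no region by more than a factor $\Gamma$, and it permits infinite-dimensional families. It also covers every finite-dimensional family, because we may take $\lambda$ in the relative interior. For all mixtures of $k$ known classes, taking their average as $\lambda$ allows $\Gamma=k$.

Hoffman and Tucker (1988) characterize greedily solvable packing programs through series-parallel graphs. In different language, this is essentially Statement 3 for finitely many classes on a finite sample space, and we claim no novelty for that case. Theorem 3 removes both finiteness restrictions, and Theorem 12 adds a sharp stability result. Table 1 collects the notation used in the proofs.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $\lVert\nu\rVert$ | Total mass of a finite measure $\nu$ |
| $h_\nu$ | Density of the absolutely continuous part of $\nu$ |
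| $C$ | The closed convex cone $\{tZ:t\ge0,\ Z\in\mathcal P_1\}\subseteq L^1(\lambda)$ |
| $V,\ V_0$ | $V=C-C$ and $V_0=\{v\in V:Ev=0\}$ |
| $\rho$ | Supremum of $b/a$ over priors $a,b$ of two representations (1) of one mixture, both with negatives in $\mathcal Q_0$ ($\rho=1$ if $\mathcal Q_0$ is empty) |
| $\operatorname{ess\,inf}(U\mid\mathcal G)$ | The largest $\mathcal G$-measurable function below $U\ge0$ |

### 2.1 Proof of Theorem 3

We begin with two lemmas. Note that $\alpha^*(\nu)=\sup\{\|c\|:c\in C,\ c\le h_\nu\}$, so $\alpha^*$ is monotone, homogeneous and superadditive.

**Lemma 4.** *Every finite measure can be written as $\nu=c+r$ with $c\in C$, $\|c\|=\alpha^*(\nu)$ and $r$ irreducible. If $\nu_n\to\nu$ in total variation, then $\limsup\alpha^*(\nu_n)\le\alpha^*(\nu)$. The class $\mathcal Q_0$ consists of the irreducible probability measures.*

**Proof.** Let $c_n\in C$ satisfy $c_n\le h_{\nu_n}$. Since $h_{\nu_n}\to h_\nu$ in $L^1$, the $c_n$ are uniformly integrable. By the Dunford–Pettis theorem, each subsequence has a further subsequence converging weakly to some $c$. Then $c\in C$, $c\le h_\nu$, and the masses converge to $\|c\|$. This proves semicontinuity and, with $\nu_n=\nu$, attainment. The remainder of a maximizer is irreducible by superadditivity.

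Suppose $\mu\notin\mathcal P_1$ and $\alpha^*(\mu)>0$. Attainment gives $\alpha^*(\mu)<1$ and some $\mu_1\in\mathcal P_1$ with $\alpha^*(\mu)\mu_1\le\mu$. By convexity of $\mathcal P_1$,
$$\frac{\mu-a\mu_1}{1-a}\in\mathcal P_0^{\rm all}\qquad\text{for }0<a\le\alpha^*(\mu). \tag{2}$$
Hence $\mu\notin\mathcal Q_0$. Conversely, an irreducible probability measure lies in neither $\mathcal P_1$ nor $\mathcal F(\mathcal P_0^{\rm all},\mathcal P_1)$. ∎

**Lemma 5.** *The number $\rho$ is the least constant in $[1,\infty]$ such that*
$$\alpha^*(c+r)\le\rho\|c\|\qquad\text{for all }c\in C\text{ and all irreducible }r. \tag{3}$$
*Moreover, $\rho=1$ is equivalent to each of*
$$\alpha^*(c+\nu)=\|c\|+\alpha^*(\nu)\qquad\text{for all }c\in C\text{ and all finite measures }\nu, \tag{4}$$
$$\alpha^*(v^+)\ge Ev\qquad\text{for all }v\in V. \tag{5}$$
*In that case every nonnegative element of $V$ lies in $C$.*

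**Proof.** **Part 1:** Any constant valid in (3) bounds all the ratios defining $\rho$. We show that $\rho$ itself is valid. We may assume $c,r\ne0$. Use Lemma 4 to write $c+r=c'+r'$ with $\|c'\|=\alpha^*(c+r)$. If $r'\neq0$, normalization gives $\|c'\|\le\rho\|c\|$. If $r'=0$, compare $c+r$ with the representation $[(1-\varepsilon)c'+\varepsilon c]+\varepsilon r$ and let $\varepsilon\downarrow0$.

**Part 2:** If $\rho=1$, decompose $\nu$ by Lemma 4 and apply (3) to obtain (4). Conversely, (4) gives (3) with constant one.

For $v=c'-c$ with $c,c'\in C$, we have $c+v^+\ge c'$, so (4) implies (5). If $c'\le c+\nu$, then $(c'-c)^+\le\nu$. Thus (5) gives $\|c'\|\le\|c\|+\alpha^*(\nu)$, and (4) follows. Finally, if $v\in V$ is nonnegative, (5) yields an element of $C$ below $v$ with the same mass, which must be $v$. ∎

**Proof of Theorem 3.**

**To prove Statement 1,** observe that the claims about the interval follow from (2) and Lemma 4. Any $\mu_0\in\mathcal P_0^{\rm all}$ equals $c+r$ with $c\in C$ and $r\ne0$ irreducible. Moving $(1-\alpha)c$ into the positive part of (1) shows that $\mathcal Q_0$ is lossless.

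**To prove Statement 2,** note that (b) says $\rho=1$ and that (c) is (4) after normalization. Thus (b) and (c) are equivalent. Statement 1 shows that (b) implies (a), and (d) implies (c) by linearity of the integral.

Assume (a). Let $c+r=c'+r'$, where $c,c'\in C$, the measures $r,r'$ are irreducible, and all four are nonzero. For $\varepsilon>0$, losslessness gives
$$r+\varepsilon\lambda=c_\varepsilon+s_\varepsilon,\qquad r'+\varepsilon\lambda=c'_\varepsilon+s'_\varepsilon,$$
where $c_\varepsilon,c'_\varepsilon\in C$ and $s_\varepsilon,s'_\varepsilon$ are positive multiples of members of $\mathcal P_0$. Therefore
$$(c+c_\varepsilon)+s_\varepsilon=(c'+c'_\varepsilon)+s'_\varepsilon. \tag{6}$$
Identifiability in $\alpha$ gives $\|c+c_\varepsilon\|=\|c'+c'_\varepsilon\|$. By Lemma 4, $\|c_\varepsilon\|\le\alpha^*(r+\varepsilon\lambda)\to0$, and likewise $\|c'_\varepsilon\|\to0$. Hence $\|c\|=\|c'\|$, which is (b).

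Assume (c). Clearly $\alpha^*(\mu)\le\int y\,d\mu$ for each $y$ in (d). Let $t>\alpha^*(\mu)$, and consider the convex set
$$D=\{g\in L^1:g\ge v\text{ for some }v\in V\text{ with }Ev=1\}.$$
By (5) and semicontinuity, $\alpha^*(g^+)\ge1$ on the closure of $D$, so this closure excludes $h_\mu/t$. The Hahn–Banach theorem gives $y\in L^\infty$ with
$$E[yh_\mu]/t<\inf_{g\in D}E[yg]\le Ey.$$
The set $D$ is stable under adding nonnegative functions and elements of $V_0$. Hence $y\ge0$ and $y$ annihilates $V_0$. Divide $y$ by $Ey>0$, and set it to zero on a null set carrying the singular part of $\mu$. The result is allowed in (d) and has $\mu$-integral less than $t$. This proves (d).

**Statement 3** follows from Proposition 6 and Theorem 7 below.

**To prove Statement 4,** first let $\mathcal P_1$ consist of all $\mathcal G$-measurable densities. If $\mu=c+r$ with $c\in C$ and $r$ irreducible, then $\operatorname{ess\,inf}(h_r|\mathcal G)=0$. Thus $c=\operatorname{ess\,inf}(h_\mu|\mathcal G)$, and $\mathcal F(\mathcal Q_0,\mathcal P_1)$ is identifiable.

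Conversely, suppose some lossless $\mathcal P_0$ gives identifiability. Then (4) holds, and (6) yields $c+c_\varepsilon=c'+c'_\varepsilon$, so $c=c'$. If one of $c,c',r,r'$ is zero, the same conclusion follows from $\|c\|=\|c'\|$, which (4) provides. Each finite measure therefore has a unique irreducible remainder.

Given $v=c-c'\in V$, decompose $v^+=e+r$ and $v^-=e'+r'$ by Lemma 4. Since $c'+v^+=c+v^-$, uniqueness gives $r=r'$. These measures are mutually singular, so both vanish and $v^+\in C$.

It follows that $\mathcal G=\{A:1_A\in C\}$ is closed under complements and intersections, as $1_{A\cap B}=(1_A+1_B-1)^+$. Because $C$ is a closed convex cone, $\mathcal G$ is a $\sigma$-algebra and $C$ contains all $\mathcal G$-measurable densities. For $Z\in C$, the functions $\min\{n(Z-t)^+,1\}$ lie in $C$ and converge to $1_{\{Z>t\}}$. Hence $Z$ is $\mathcal G$-measurable. ∎

## 3. Algorithm development

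For a staged family, $\alpha^*$ is obtained in one backward pass. Set $U_L=h_\nu$ and, for $j=L,\dots,1$,
$$U_{j-1}=\begin{cases}\operatorname{ess\,inf}(U_j|\mathcal G_{j-1})&\text{if step $j$ is known},\\ E[U_j|\mathcal G_{j-1}]&\text{if step $j$ is free}.\end{cases} \tag{7}$$

**Proposition 6.** *If $\mathcal P_1$ is staged, then $\alpha^*(\nu)=U_0$ and $\mathcal P_1$ is canonical.*

**Proof.** If $c\in C$ and $c\le h_\nu$, backward induction gives $E[c|\mathcal G_j]\le U_j$. Thus $\|c\|\le U_0$.

For the reverse inequality, set $c_0=U_0$. Put $c_j=c_{j-1}$ at a known step and $c_j=(c_{j-1}/U_{j-1})U_j$ at a free step, with $0/0=0$. By induction, $0\le c_j\le U_j$ and $E[c_j|\mathcal G_{j-1}]=c_{j-1}$. Hence $c_L\in C$, $c_L\le h_\nu$ and $\|c_L\|=U_0$.

Finally, adding $c\in C$ to $\nu$ adds $E[c|\mathcal G_j]$ to each $U_j$. This proves (4). ∎

With one known step, (7) is the familiar infimum of the density ratio. The forward pass in the proof also produces a maximal positive component.

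## 4. Families that preserve the max-canonical form

We now show that every bounded canonical family has the structure used in Section 3. For such a family, Lemma 5 gives
$$\mathcal P_1=\{Z\in V:Z\ge0,\ EZ=1\}.$$
If $|v|\le R$ with $R>0$, then $v\in V_0$ exactly when $1+v/R\in\mathcal P_1$. Thus $V_0$ is closed under uniformly bounded $L^1$ limits. Consequently
$$\mathcal H=\mathcal H(\mathcal P_1)=\{A\in\mathcal A:1_AV_0\subseteq V_0\}$$
is a $\sigma$-algebra, and multiplication by a bounded $\mathcal H$-measurable function preserves $V_0$. Applying this to $Z-1$ shows that $E[Z|\mathcal H]=1$ for every $Z\in\mathcal P_1$.

**Theorem 7.** *Let $\mathcal P_1$ be canonical, with all densities at most $\Gamma$. Then it is staged with $L\le2\lfloor\Gamma\rfloor-1$ and $\mathcal G_1=\mathcal H$. The odd steps are known, and each even step is free and adjoins a single set.*

### 4.1 Proof of Theorem 7

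The main task is to construct the set adjoined at the first free step. We obtain it from a graph, through four lemmas. The first applies to any family.

Write $q\preceq p$ if $q$ is bounded by a constant multiple of $p$. Call $p\in\mathcal P_1$ *minimal* if $q\in\mathcal P_1$ and $q\preceq p$ imply $p\preceq q$.

**Lemma 8.** *If $\rho<\infty$ and $p$ is minimal, then $q\le\rho p$ on $\{p>0\}$ for every $q\in\mathcal P_1$.*

**Proof.** Otherwise, $\{tq\ge p>0\}$ has positive measure for some $0<t<1/\rho$. The function $r=(p-tq)^+\le p$ vanishes on this set. If some $q'\in\mathcal P_1$ satisfied $q'\preceq r$, minimality would give $p\preceq q'\preceq r$, which is impossible. So $r$ is irreducible. Since $tq+r\ge p$, inequality (3) gives $1\le\rho t<1$. ∎

For the rest of this subsection, assume the hypotheses of Theorem 7. Let $w$ be the essential supremum of the family of densities $\mathcal P_1$. This is a function with $1\le w\le\Gamma$. Put
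$$\mathcal S=\{S:w1_S\in\mathcal P_1\}.$$

To argue pointwise about uncountably many sets, we use the Stone representation. There is a compact, totally disconnected Hausdorff space $K$ such that $L^\infty(\lambda)$ is isomorphic, as an ordered algebra, to the continuous functions on $K$. Measurable sets modulo null sets correspond to clopen subsets of $K$. We make these identifications, and points below are points of $K$.

A *transversal* is a closed subset of $K$ meeting every $S\in\mathcal S$. A *cut* is a minimal transversal. By compactness and Zorn's lemma, every transversal contains a cut. For finite $T\subseteq K$, write
$$\langle T,v\rangle=\sum_{x\in T}\frac{v(x)}{w(x)}.$$

**Lemma 9.**

1. *The extreme points of $\mathcal P_1$ are the functions $w1_S$ with $S\in\mathcal S$, and $\mathcal P_1$ is their closed convex hull.*
2. *Each cut $T$ has at most $\Gamma$ points, meets each $S\in\mathcal S$ exactly once, and satisfies $\langle T,v\rangle=Ev$ for all $v\in V$.*
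3. *Every point lies in a cut, and finitely many members of $\mathcal S$ cover $K$.*
4. *A bounded $v$ lies in $V_0$ if and only if $\langle T,v\rangle=0$ for all cuts. A clopen set lies in $\mathcal H$ if and only if no cut meets both it and its complement.*

**Proof.** **Part 1:** The set $\mathcal P_1$ is weakly compact, so the Krein–Milman theorem applies. If $p$ is extreme and $\varepsilon q\le p$ with $q\in\mathcal P_1$ and $\varepsilon>0$, then $p-\varepsilon q\in C$, which forces $q=p$. Thus $p$ is minimal, and Lemma 8 with $\rho=1$ gives $p=w1_{\{p>0\}}$. Conversely, $w1_S$ is extreme because all members lie between $0$ and $w$.

**Part 2:** Fix a cut $T$. We first show that
$$v\in V\text{ and }v\le0\text{ on a neighborhood of }T\quad\Longrightarrow\quad Ev\le0. \tag{8}$$
Here $v^+$ vanishes on a clopen set $U\supseteq T$. If $Ev>0$, then (5) gives a member of $\mathcal P_1$ vanishing on $U$. Such members form a weakly closed face, which has an extreme point $w1_S$. Then $S$ misses $T$, a contradiction.

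Suppose $S\cap T$ contains two points, and choose disjoint clopen neighborhoods $U_1,U_2\subseteq S$ of them. By minimality of $T$, there are $S_1,S_2\in\mathcal S$ with $S_i\cap T\subseteq U_i$. The function $w(1_{S_1}+1_{S_2}-1_S)$ has mean one and is nonpositive on a clopen set containing $T$. This contradicts (8).

Let $T^\circ$ be the set of points $x\in T$ that belong to some $S_x\in\mathcal S$. Then $S_x\cap T=\{x\}$. For finite $F\subseteq T^\circ$ and $0<t<1/\Gamma$, the function $t\sum_{x\in F}w1_{S_x}-1$ is negative on $T$. Hence (8) gives $t|F|\le1$, and so $|T^\circ|\le\Gamma$. Being finite, $T^\circ$ is closed. It is therefore a transversal, and $T=T^\circ$.

For $v\in V$, the function
$$u=v-\sum_{x\in T}\frac{v(x)}{w(x)}\,w1_{S_x}$$
lies in $V$ and vanishes on $T$. Applying (8) to $\pm u-\varepsilon$ gives $Eu=0$, that is, $\langle T,v\rangle=Ev$.

**Part 3:** No member of $\mathcal S$ properly contains another, since each $w1_S$ has mass one. Thus $S^c\cup\{x\}$ is a transversal whenever $x\in S\in\mathcal S$, and every cut inside it contains $x$.

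The union of the members of $\mathcal S$ is dense, by Part 1 and $1\in\mathcal P_1$. Any $x\in K$ is therefore the limit of a net of points lying in cuts. Pass to a subnet along which these cuts have a fixed size $n$ and their points converge to $x_1=x,x_2,\dots,x_n$. The limits form a transversal, and $\sum_i1/w(x_i)=1$. A cut $T$ contained in this transversal also has $\langle T,1\rangle=1$, so it contains every $x_i$.

Hence $x$ lies in a cut and, by Part 2, in a member of $\mathcal S$. Compactness gives a finite cover.

**Part 4:** Necessity of $\langle T,v\rangle=0$ is Part 2. Conversely, suppose all these sums vanish, and take a constant $R\ge|v|$. Write $R+v=c+r$ by Lemma 4. The zero set of $r$ is a transversal, since otherwise $r\ge\varepsilon w1_S$ for some $S$ and $\varepsilon>0$. The number $\langle T,r\rangle=R-\|c\|$ is the same for all cuts and vanishes for one of them. As the cuts cover $K$, we get $r=0$. So $v\in V$, and $Ev=0$ by Part 2.

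If no cut meets both $A$ and $A^c$, this criterion gives $1_AV_0\subseteq V_0$. If a cut $T$ contains $x\in A$ and $y\notin A$, then $\langle T,1_Aw(1_{S_x}-1_{S_y})\rangle=1$, so $A\notin\mathcal H$. ∎

Call two distinct points *adjacent* if they lie in a common cut. Let $N[A]$ consist of $A$ and all points adjacent to a point of $A$.

**Lemma 10.** *Distinct points are nonadjacent if and only if some member of $\mathcal S$ contains both. The graph has no induced path on four vertices. If $A$ is clopen, so is $N[A]$.*

**Proof.** **Part 1:** Fix $S,S'\in\mathcal S$. Call a clopen set $D\subseteq S\triangle S'$ a *swap* if $S\triangle D\in\mathcal S$. By Lemma 9, this means that $S\triangle D$ meets each cut once. Equivalently, whenever a cut meets $S$ and $S'$ in different points, $D$ contains both points or neither. The swaps therefore form an algebra of subsets of $S\triangle S'$. Viewed as measurable sets, they form a $\sigma$-algebra, because $\mathcal P_1$ is closed.

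For $x\in S\setminus S'$ and $y\in S'\setminus S$, we claim that the following are equivalent:

- (i) $x$ and $y$ are adjacent;
- (ii) no member of $\mathcal S$ contains both;
- (iii) no swap contains exactly one of them.

Lemma 9 shows that (i) implies (ii). If (iii) fails, then, after taking a complement if needed, some swap $D$ contains $y$ and not $x$. The set $S\triangle D$ then violates (ii).

Assume (iii). Any $S''\in\mathcal S$ contained in $S\cup S'$ contains $S\cap S'$, because a cut through a point of $S\cap S'$ meets $S\cup S'$ only there. So $S\triangle S''$ is a swap, and (iii) shows that $S''$ contains $x$ or $y$. Thus $(S\cup S')^c\cup\{x,y\}$ is a transversal. A cut inside it must contain both $x$ and $y$, which gives (i).

Since $\mathcal S$ covers $K$, the first assertion of the lemma follows.

**Part 2:** Suppose $x_1,x_2,x_3,x_4$ is an induced path. Choose $S$ containing $x_1,x_3$ and $S'$ containing $x_2,x_4$. Adjacency forces all four points into $S\triangle S'$. By (iii), each swap contains all four or none. Then $x_1$ and $x_4$ are adjacent, a contradiction.

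**Part 3:** By the finite cover, it suffices to show that $N[A]\cap S'$ is clopen when $A\subseteq S$. The swaps form a $\sigma$-algebra in a finite measure space, so modulo null sets there is a smallest swap $D$ containing $A\setminus S'$. We claim that
$$N[A]\cap S'=(A\cup D)\cap S'.$$
The inclusion $\subseteq$ follows from (iii). For the other, let $y\in D\cap S'$. Each swap $D'$ containing $y$ meets $A\setminus S'$, since otherwise $D\setminus D'$ would contradict the choice of $D$. These swaps are closed under finite intersections, so by compactness some $x\in A\setminus S'$ belongs to all of them. By (iii), $x$ is adjacent to $y$. ∎

**Lemma 11.** *There is a measurable set $B$ such that, with $\mathcal H_B=\sigma(\mathcal H,B)$ and $\beta=E[1_B|\mathcal H]$:*

1. *$av-E[av|\mathcal H]\in V_0$ for all $v\in V$ and all bounded $\mathcal H_B$-measurable $a$;*
2. *$1/\Gamma\le\beta\le1-1/\Gamma$ on $\{\beta>0\}$, and every $Z\in\mathcal P_1$ equals $1$ on $\{\beta=0\}$.*

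**Proof.** **Part 1:** We describe the connected components of the graph. Fix $S_0\in\mathcal S$. For $z\notin S_0$, let $N_0(z)$ be the set of its neighbors in $S_0$. This set is nonempty because $z$ lies in a cut. Consider distinct $z,z'\notin S_0$.

- If they are adjacent, their common cut meets $S_0$, so $N_0(z)$ and $N_0(z')$ intersect. These sets are also nested, for otherwise there is an induced path $x,z,z',x'$ with $x,x'\in S_0$.
- If they are nonadjacent, the sets are equal or disjoint. Otherwise, after possibly exchanging $z$ and $z'$, there is an induced path $x,z,x',z'$ with $x,x'\in S_0$.

Thus any two of these sets are nested or disjoint, and a strictly increasing chain comes from pairwise adjacent points. The finite cover bounds the number of pairwise adjacent points. Every $N_0(z)$ is therefore contained in a maximal set of this form. Define
$$B=\{z\notin S_0:N_0(z)\text{ is maximal}\}.$$

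For each maximal set $M$, the two observations show that $M\cup\{z\notin S_0:N_0(z)\subseteq M\}$ is a component. They also show that each of its points in $B$ is adjacent to each of its points outside $B$. Both parts are nonempty. Every remaining component is a single point of $S_0$.

Consequently, the union of the components meeting a clopen set $A$ is $[A]:=N[N[A]]$. By Lemmas 9 and 10, $[A]\in\mathcal H$, and the members of $\mathcal H$ are exactly the clopen unions of components. Every $S\in\mathcal S$ meets every component, since each component contains a cut. As $S$ contains no adjacent pair, within each component it lies entirely in $B$ or entirely outside $B$.

**Part 2:** We show that $B$ is clopen. Fix $S\in\mathcal S$, and let $O_S$ be the union of the components in which $S$ lies outside $B$. For clopen $A\subseteq S_0$, put
$$O(A)=[A]\cap[S\setminus N[A]]\in\mathcal H.$$
We claim that
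$$O_S=[S\cap S_0]\cup\bigcup_AO(A). \tag{9}$$
A component on the right contains a point of $S$ that either lies in $S_0$ or is nonadjacent to a point of $S_0$ in the same component. That point is outside $B$, which proves one inclusion.

Conversely, suppose a component contains $z\in S\setminus(B\cup S_0)$. Then it contains some $x\in S_0$ nonadjacent to $z$. Choose $S'\in\mathcal S$ containing both, and take $A=S'\cap S_0$. Then $x\in A$ and $z\notin N[A]$, so the component lies in $O(A)$. This proves (9).

Next, the sets $O(A)$ have a largest member. In this paragraph only, countable unions are taken among measurable sets. Choose $A_n$ so that $\bigcup_nO(A_n)$ is the essential supremum of all the $O(A)$. Choose disjoint $O_n\in\mathcal H$ with $O_n\subseteq O(A_n)$ and the same union, and let $A_*=\bigcup_n(A_n\cap O_n)$. The operation $O$ acts separately on each component, so $O(A\cap H)=O(A)\cap H$ for $H\in\mathcal H$. Hence $O(A_*)\cap O_n=O(A_n)\cap O_n=O_n$ for every $n$, and $O(A_*)$ is the largest member.

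By (9), $O_S\in\mathcal H$. Therefore $S\cap B=S\setminus O_S$ is clopen for each $S$. The finite cover shows that $B$ is clopen.

**Part 3:** For $v=w1_S$, we have $1_Bv=1_{O_S^c}v$, and hence
$$1_Bv-E[1_Bv|\mathcal H]=1_{O_S^c}(v-1)\in V_0.$$
The left side is linear and $L^1$-continuous in $v$, and is uniformly bounded for $v\in\mathcal P_1$. By Lemma 9, it lies in $V_0$ for all $v\in\mathcal P_1$, and so for all $v\in V$. Every bounded $\mathcal H_B$-measurable function has the form $a'+a''1_B$ with $a',a''$ bounded and $\mathcal H$-measurable. This proves the first assertion.

In particular, $1_B-\beta\in V_0$. Being $\mathcal H$-measurable, $\beta$ is constant on each cut $T$, so its value there is $\langle T,1_B\rangle$. A cut in a component with more than one point meets both $B$ and $B^c$. Indeed, it meets a member of $\mathcal S$ chosen through a point on either side. Since $\langle T,1\rangle=1$ and $w\le\Gamma$, the bounds on $\beta$ hold on such components. A one-point component $\{x\}$ is itself a cut, so $\beta(x)=0$ and $Z(x)=1$ for every $Z\in\mathcal P_1$. ∎

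**Proof of Theorem 7.** We use induction on $\lfloor\Gamma\rfloor$. If $\Gamma<2$, all cuts are single points and $V_0=\{0\}$. Then $\mathcal P_1=\{1\}$ and $\mathcal H=\mathcal A$, so one known step suffices.

Let $\Gamma\ge2$, take $B$ from Lemma 11, and define
$$\mathcal P_1'=\{Z\in\mathcal P_1:E[Z|\mathcal H_B]=1\}.$$
This family is closed and convex and contains $1$. Its span is $V'=\{v\in V:E[v|\mathcal H_B]\text{ is constant}\}$, because $1+\varepsilon(v-Ev)\in\mathcal P_1'$ for such $v$ and small $\varepsilon$.

Let $a_1=1_B/\beta$ on $\{\beta>0\}$ and $a_1=1$ elsewhere. Let $a_2=1_{B^c}/(1-\beta)$. These functions are bounded, $E[a_i|\mathcal H]=1$, and $\beta a_1+(1-\beta)a_2=1$. By Lemma 11, if $v\in V'$ has mean one, then each $a_iv$ lies in $V$ and has mean one.

**Part 1:** We show that $\mathcal P_1'$ is bounded by $\Gamma-1$. For $Z\in\mathcal P_1'$, we have $a_iZ\in\mathcal P_1$. Hence $Z\le\Gamma\max(\beta,1-\beta)\le\Gamma-1$ on $\{\beta>0\}$, while $Z=1$ elsewhere.

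**Part 2:** We show that $\mathcal P_1'$ is canonical. Let $v\in V'$ have mean one. By (5), there are $Z_1,Z_2\in\mathcal P_1$ with $Z_i\le a_iv^+$. Then
$$Z=\beta Z_1+(1-\beta)Z_2=Z_2+\beta(Z_1-Z_2)$$
belongs to $\mathcal P_1$ and satisfies $Z\le v^+$. Also $1_BZ=\beta Z_1$, so $E[1_BZ|\mathcal H]=\beta$. Together with $E[Z|\mathcal H]=1$, this gives $E[Z|\mathcal H_B]=1$. Thus $Z\in\mathcal P_1'$, and (5) holds for $\mathcal P_1'$ by homogeneity.

**Part 3:** By induction, $\mathcal P_1'$ has a staging $(\mathcal G'_j)$ of the stated form, with $\mathcal G_1'=\mathcal H(\mathcal P_1')$. By Lemma 11, multiplication by indicators from $\mathcal H_B$ preserves the mean-zero elements of $V'$. Hence $\mathcal H_B\subseteq\mathcal G_1'$.

Let $Z$ be any density with $E[Z|\mathcal H]=1$, and put $\hat Z=E[Z|\mathcal H_B]$. The bounds on $\beta$ give $\hat Z\le\Gamma$. Lemma 11, with $a=\hat Z$ and $v=1$, then gives $\hat Z\in V$. The function $Z'=1+(Z-\hat Z)/\Gamma$ is nonnegative and satisfies $E[Z'|\mathcal H_B]=1$. Therefore
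$$Z\in\mathcal P_1\iff Z\in V\iff Z'\in V\iff Z'\in\mathcal P_1'.$$
The last condition says that $E[Z|\mathcal G_1']=E[Z|\mathcal H_B]$ and that $E[Z|\mathcal G_j']=E[Z|\mathcal G_{j-1}']$ for odd $j\ge3$. Thus $\mathcal G_1=\mathcal H$, $\mathcal G_2=\mathcal H_B$ and $\mathcal G_{j+2}=\mathcal G_j'$ for $j\ge1$ give the required staging. ∎

### 4.2 A sharp threshold for approximate identifiability

The number $\rho$ measures the ambiguity of the prior under irreducible negatives. For finite-dimensional families, a recursion like (7) remains approximately valid whenever $\rho<\sqrt2$. A *tree formula* is an expression built from $\min$ and $+$ in which each variable occurs once.

**Theorem 12.** *Let $\mathcal P_1$ be finite-dimensional, with $\lambda$ in its relative interior. If $\rho<\sqrt2$, there are disjoint sets $A_1,\dots,A_n$ of positive measure, a positive function $w$, and a tree formula $\Phi$ such that, for every $\mu$,*
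$$\Phi(\kappa(\mu))\le\alpha^*(\mu)\le\rho^2\,\Phi(\kappa(\mu)),\qquad \kappa_i(\mu)=\operatorname*{ess\,inf}_{A_i}\frac{h_\mu}{w}.$$
*There is a family on four points with $\rho=\sqrt2$ for which no such expression approximates $\alpha^*$ within any constant factor.*

We use the following theorem of Gurvich (1977), also proved by Karchmer et al. (1993). Let $\mathcal E$ be an antichain of nonempty sets covering $\{1,\dots,n\}$. Call a minimal set meeting all its members a *blocker*. The Boolean function $\bigvee_{S\in\mathcal E}\bigwedge_{i\in S}x_i$ has a formula in $\wedge,\vee$ using each variable once if and only if $|S\cap T|=1$ for all $S\in\mathcal E$ and all blockers $T$.

**Proof.** **Part 1:** We reduce to a finite set system. Every $q\in\mathcal P_1$ has a minimal $p\preceq q$. To find one, choose $p\in\mathcal P_1$ with $p\preceq q$ that minimizes the dimension of $\{v\in V:|v|\preceq p\}$.

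Let $w$ again be the essential supremum of $\mathcal P_1$, which is bounded by the choice of $\lambda$. By Lemma 8, each minimal $p$ satisfies $w/\rho\le p\le w$ on its support. Minimal densities with different supports are thus at least $1/\rho$ apart in $L^\infty$. Finite dimensionality leaves only finitely many supports, and minimality shows that none properly contains another.

Let $A_1,\dots,A_n$ be the atoms they generate within their union. View the supports as an antichain $\mathcal E$ on $\{1,\dots,n\}$. If $\kappa_i(r)=0$ for all $i$ in some blocker, then $r$ dominates no positive multiple of a minimal density, so $r$ is irreducible.

**Part 2:** Fix a blocker $T$. For each $i\in T$, choose a minimal $p_i$ whose support meets $T$ only in $i$. Given $q\in\mathcal P_1$, put
$$t_i=\operatorname*{ess\,inf}_{A_i}\frac q{p_i},\qquad c=\sum_{i\in T}t_ip_i.$$
Both $(c-q)^+$ and $(q-c)^+$ have $\kappa_i=0$ for all $i\in T$, so both are irreducible. Applying (3) to the two sides of $q+(c-q)^+=c+(q-c)^+$ gives $1/\rho\le\sum_{i\in T}t_i\le\rho$. Since $\kappa_i(q)\le t_i\le\rho\kappa_i(q)$,
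$$\rho^{-2}\le\sum_{i\in T}\kappa_i(q)\le\rho. \tag{10}$$
If $q$ is minimal with support $S$, then $\kappa_i(q)\ge1/\rho$ for $i\in S$. Hence $|S\cap T|\le\rho^2<2$, and Gurvich's theorem applies. Obtain $\Phi$ from the resulting formula by replacing $\wedge$ with $\min$ and $\vee$ with $+$.

**Part 3:** For every vector $\kappa\ge0$, we have $\Phi(\kappa)=\min_T\sum_{i\in T}\kappa_i$ over blockers $T$. There are also weights $u_S\ge0$ with
$$\sum_{S\in\mathcal E}u_S=\Phi(\kappa),\qquad\sum_{S\ni i}u_S\le\kappa_i.$$
Both facts follow by induction on the formula. At a disjunction, the sets $S$ come from either subformula, and a blocker is a union of one blocker from each. Here we keep both systems of weights. At a conjunction the roles are exchanged, and we rescale the product of the two systems to the smaller of their totals.

Choose a minimal $p_S$ with each support $S$. For $\kappa=\kappa(\mu)$, we get $\sum_Su_Sp_S\le h_\mu$, which proves the lower bound. If $tq\le\mu$ with $q\in\mathcal P_1$, then (10) gives $\sum_{i\in T}\kappa_i(\mu)\ge t/\rho^2$ for every blocker. This proves the upper bound.

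**Part 4:** For sharpness, let $a=1/\sqrt2$ and take the convex hull of
$$(1-a,a,0,0),\qquad(0,\tfrac12,\tfrac12,0),\qquad(0,0,a,1-a).$$
An irreducible $r$ vanishes on $\{2,3\}$, $\{1,3\}$ or $\{2,4\}$. In these three cases use, respectively,
$$y=(0,\sqrt2,\sqrt2,0),\qquad y=(\tfrac1{1-a},0,2,0),\qquad y=(0,2,0,\tfrac1{1-a}).$$
Each $y$ has expectation in $[1,\sqrt2]$ under every member of the family. Hence $\alpha^*(c+r)\le\int y\,dc\le\sqrt2\|c\|$, and $\rho\le\sqrt2$.

Here $\alpha^*(\mu)>0$ exactly when the support of $\mu$ contains $\{1,2\}$, $\{2,3\}$ or $\{3,4\}$. A constant-factor approximation by a tree formula would express this condition using each coordinate at most once. Gurvich's theorem rules this out, because $\{2,3\}$ is both one of these sets and a blocker. The first assertion of the theorem therefore forces $\rho=\sqrt2$. ∎

## 5. Related work

Irreducibility and the maximal proportion were introduced in this setting by Blanchard et al. (2010). Jain et al. (2016) added losslessness, the interval and the error formula. Zhu et al. (2023) and Hirose et al. (2026) replace irreducibility with posterior bounds and conditional independence, respectively. Those results use additional information about the mixture, whereas we ask how much information about the positives can be given up.

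Katz-Samuels et al. (2019) use the maximal proportion with respect to several distributions and note that its remainder need not be unique. Garg et al. (2022) give a necessary condition and two sufficient conditions for identifying the whole vector of class proportions under open set label shift. Jain et al. (2020) treat biased positives by reducing to unbiased subproblems, and Bekker et al. (2019) let selection depend on a subset of the attributes. Reweighting over separate regions, or over given attributes, is the situation of Statement 4. Staged families identify the prior considerably more widely.

Maximal components from a family are studied by Pearson and Lladser (2020) on finite spaces. They prove attainment, irreducibility of the remainder for convex families, and identifiability for exchangeable distributions. Arias-Castro and Jiang (2021) study symmetric, monotone and log-concave components. The exchangeable and symmetric families fall under Statement 4, and our Statement 1 is a routine extension of the corresponding results of Pearson and Lladser.

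The closest structural result is that of Hoffman and Tucker (1988), discussed in Section 2. Several ideas in our proofs are also classical. The single-intersection property is Gurvich's, and the decomposition of finite graphs without induced four-vertex paths is due to Seinsche (1974). Section 4.1 constructs a measurable counterpart of this decomposition. The sublattice argument in Statement 4 is standard (Douglas, 1965). Staged families are instances of rectangular sets of priors, for which backward recursion is well known (Epstein and Schneider, 2003). To our knowledge, Theorems 7 and 12 and the necessity part of Statement 4 are new.

## 6. Examples

**Two known classes.** Let $\mathcal P_1$ be the convex hull of distinct densities $p$ and $q$, and let $\lambda$ be their average. This family is canonical exactly when $p=q$ wherever both are positive. Necessity is Part 1 of Lemma 9. For sufficiency, a known step reveals whether the point is in the overlap, a free step reveals whether $p>0$, and a known step reveals the point. If the overlap has positive measure, the prior is identifiable, but by Statement 4 the components are not.

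**Two Gaussian classes.** Let $p$ and $q$ be unit-variance Gaussian densities with different means. Each likelihood ratio is unbounded, so $(p-tq)^+$ and $(tq-p)^+$ both vanish on a half-line and are irreducible. Let $s\in(1,1+t)$ be the mass of $\max(p,tq)$. The mixture $\max(p,tq)/s$ has representations with irreducible negatives and priors $t/s$ and $1/s$. As $t\downarrow0$, these priors approach $0$ and $1$.

**An unknown treatment policy.** Let $x=(u,d,o)$ record real-valued covariates, a binary treatment and an outcome. Suppose the laws of $u$ and of $o$ given $(u,d)$ are shared by labeled and unlabeled positives, while the treatment policy is arbitrary. This family is staged and is generally infinite-dimensional. Equation (7) gives
$$\alpha^*(\mu)=\operatorname*{ess\,inf}_u\ \sum_{d\in\{0,1\}}\lambda(d\mid u)\ \operatorname*{ess\,inf}_{o}h_\mu(u,d,o),$$
where the inner infimum is taken under $\lambda(\cdot\mid u,d)$. This value equals the class prior whenever the negatives are irreducible.

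## 7. Conclusions

We asked how much of the max-canonical theorem survives when the positive distribution is only partly known. Under bounded bias, the theorem holds for the class prior exactly when the family is staged. The components are identifiable as well exactly when the bias is an arbitrary function of a fixed $\sigma$-algebra.

Two questions remain open. For unbounded families, Theorem 3 gives necessary and sufficient conditions but no explicit list of the canonical families. The stability theorem is proved only in finite dimension. Our results concern population distributions, and finite-sample estimation of (7) is a natural next step.
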